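# A Linear Programming Method That Finds All Extreme Points of Any Polytope in Expected Quasi-Polynomial Time, Given Their Number

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convex analysis of mixtures of non-negative sources (CAMNS) reduces blind separation to listing the extreme points of a polytope described by inequalities. Chan, Ma, Chi and Wang did this by linear programming (LP) when the polytope is a simplex. We remove that restriction. For every rational polytope with $L$ inequalities and $N$ extreme points, a randomized LP method finds all the extreme points in expected time $2^{\mathrm{polylog}(NL)}$ times a polynomial in the input length. Dimension, degeneracy and conditioning are arbitrary. As in CAMNS, the number $N$ tells the method when to stop; an upper bound suffices if a small error probability is accepted. Without such information the method does not certify that its list is complete. The power of the logarithm is a large constant, so the result is theoretical.

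**Index Terms:** Blind separation, Non-negative sources, Vertex enumeration, Linear program, Quasi-polynomial time

## 1. INTRODUCTION

In the CAMNS approach to non-negative blind source separation [1, 2], one intersects the affine hull of the observations with the non-negative orthant and searches for the extreme points of the resulting set. Under local dominance this set is a simplex. The method of [1] then finds all its vertices, by solving LPs whose objectives are orthogonal to the vertices already found. For any other polytope that method stalls once the known vertices span the space. Later methods that dispense with local dominance meet the same obstacle, since they enumerate the facets of the data or the vertices of a dual polytope [3, 4].

The underlying question is whether the extreme points of a polytope can be found efficiently whenever there are few of them. This is the vertex enumeration problem, a long-standing problem of polyhedral computation [5]. In dimension $d$ the general bound is $L^{\lfloor d/2\rfloor}$ [6]. Time polynomial in input and output is achievable for simple polytopes [7], simplicial polytopes [8], and polytopes of bounded branch-width [9]. All the classical families of algorithms are superpolynomial on degenerate instances [10]. Listing only the vertices of an unbounded polyhedron is NP-hard [11]. For the analogous problem of listing minimal hypergraph transversals, Fredman and Khachiyan [12] gave a quasi-polynomial algorithm. We know of no such bound in the literature for general polytopes.

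This paper proves one, for a randomized method that stops when the given number of extreme points has been reached. The method applies the LP step of [1], and one further test, on randomly generated faces. Its analysis rests on a structure theorem for polytopes with few vertices and few inequalities, which plays the role of the frequent-variable lemma of [12]. We do not solve the related problem of verifying a vertex list when nothing is known about $N$ [13, 14, 15].

## 2. SYSTEM MODEL

The observations are $\mathbf x_i=\sum_j a_{ij}\mathbf s_j\in\mathbb R^L$, $i=1,\dots,M$, with non-negative sources $\mathbf s_j$ and $\sum_j a_{ij}=1$. The CAMNS set is
$$\mathcal S=\operatorname{aff}\{\mathbf x_1,\dots,\mathbf x_M\}\cap\mathbb R^L_+ .$$
We use two assumptions.

**(A1)** The observations are rational, and $\mathcal S$ is non-empty and bounded.

**(A2)** The extreme points of $\mathcal S$ are exactly the sources.

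Let $N$ be the number of extreme points of $\mathcal S$. Our enumeration theorem needs only (A1). By passing to slack variables, every rational polytope with $L$ inequalities takes this form.

Assumption (A2) is the CAMNS criterion, and it turns enumeration into separation. It holds for locally dominant sources and a mixing matrix of full column rank [2]. More generally, it holds whenever observations and sources have the same affine hull and the sources are the slack vectors of the vertices of some polytope [14, Corollary 8]. Such sources need not be locally dominant, and they may outnumber the mixtures.

We append a coordinate equal to $1$ to each point of $\mathcal S$ and set $m=L+1$. If $V_0$ is the span of the vectors $(\mathbf x_i,1)$, then $\mathcal K=V_0\cap\mathbb R^m_+$ is the cone generated by the $N$ extreme points.

## 3. CONVEX ANALYSIS OF AN INCOMPLETE VERTEX LIST: THEORY

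### 3.1. Some Basic Concepts

A *cone pair* consists of the following data.

- A finite-dimensional real space $V$, with at most $m$ linear functionals $x\mapsto x_i$, $i\in I$, called coordinates.
- The cone $P=\{x: x_i\ge0,\ i\in I\}$, with a generating set of at most $n$ vectors.
- A subset $U$ of these generators, and the cone $Q$ that it generates.

We write $x\preceq x'$ if $x'-x\in P$. The cones $P^*$ and $Q^*$ consist of the linear functionals that are non-negative on $P$ and on $Q$. By Farkas' lemma, $P^*$ is generated by the coordinates.

A *gap* is a pair $(u,y)\in P\times Q^*$ with $y(u)<0$. One exists exactly when $Q\ne P$. A coordinate $i$ is *live* if $u_i=0$ for some gap, and a vector $t\in U$ is *live* if $y(t)=0$ for some gap. All other coordinates and vectors of $U$ are *dead*.

Throughout, $\lambda=\lceil C_0\ln(2mn)\rceil$ for a sufficiently large absolute constant $C_0$.

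Let $\bar X$ be the average of $k$ independent copies of a $[0,1]$-valued variable with mean $\mu$, and let $0<\theta\le1$. By the Chernoff bounds, each of the inequalities
$$\bar X\le(1+\theta)\mu+\frac{\lambda}{\theta k},\qquad \mu\le(1+\theta)\bar X+\frac{2\lambda}{\theta k}\tag{1}$$
fails with probability at most $e^{-\lambda}$.

We also use McDiarmid's inequality [16]: if changing any one of $\ell$ independent arguments changes $Y$ by at most $d$, then $\Pr[|Y-\mathbb EY|>s]\le2\exp(-2s^2/(\ell d^2))$.

### 3.2. The Structure Theorem

Dead coordinates and dead vectors are the choices that destroy every gap during a search. The next theorem says that the two kinds cannot both be numerous relative to the degrees of the incidence matrix.

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. Put $\delta=\lambda^{-C_1}$, and consider a cone pair that has a gap. Then there are no non-empty sets $\mathcal B$ of dead coordinates and $\mathcal A$ of dead vectors such that both conditions below hold.*

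*(a) Every vector of $U$ that is live or lies in $\mathcal A$ is non-zero on at most $\delta|\mathcal B|$ coordinates of $\mathcal B$.*

*(b) Every live coordinate is non-zero on at most $\delta|\mathcal A|$ vectors of $\mathcal A$.*

The proof is in the Appendix. Note that $n$ counts all generators of $P$, including those not yet found.

## 4. LINEAR PROGRAMMING METHOD FOR GENERAL POLYTOPES

Let $W$ be the set of extreme points found so far. For $Z\subseteq\{1,\dots,m\}$, let $W_Z$ and $\mathcal K_Z$ be the parts of $W$ and $\mathcal K$ that vanish on $Z$. A set $Z$ and a subset $T\subseteq W_Z$ define a cone pair:
$$V=\{x\in V_0:x_Z=0\},\qquad I=\{1,\dots,m\}\setminus(Z\cup\operatorname{supp}T),\qquad U=W_Z\cup(-T).$$
Here $\operatorname{supp}T$ is the union of the supports of the members of $T$. Adding a large multiple of $\sum_{t\in T}t$ moves any point of $P$ into $\mathcal K_Z$. Hence $P=\mathcal K_Z+\operatorname{span}T$, and we may take $n=2N$. For $Z=T=\emptyset$ there is a gap exactly when $W$ is incomplete.

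At $(Z,T)$ we can run two tests. The first is the step of [1], applied to a face.

**(T1)** For each $r$ in a basis of $W_Z^\perp\subseteq\mathbb R^m$, minimize and maximize $r^Ts$ over $\{s\in\mathcal S:s_Z=0\}$. Return optimal extreme points.

**(T2)** For each $v\in W$ supported in $\operatorname{supp}T$, form $\sum_{t\in T}t-\theta v$ with the largest $\theta>0$ that keeps it non-negative. Write it as a non-negative combination of extreme points of $\mathcal S$, and return these.

Both tests take polynomial time, by LP and the constructive form of Carathéodory's theorem [17].

**Lemma 1.** *Suppose that $(Z,T)$ has a gap, and that $t_i=0$ for every live vector $t$ and every live coordinate $i$. Then one of the tests returns a new extreme point.*

*Proof.* Suppose that neither does. By (T1), $P$ and $Q$ have the same span $E$. Choose a gap $(u,y)$ in which $y$ defines a facet of $Q$ in $E$, and choose $v\in W_Z$ with $y(v)>0$.

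If $v$ vanished on $I$, then $y$ would be negative on the point formed in (T2). That point would lie outside $\operatorname{cone}(W)$, and (T2) would succeed. So $v$ does not vanish on $I$.

Subtract from $u$ the largest multiple of $v$ that keeps it in $P$. This gives a gap $(u',y)$ and a coordinate $i$ with $u'_i=0<v_i$. Thus $i$ is live. The vectors of $U$ on which $y$ vanishes are live and span $E\cap\ker y$, so coordinate $i$ is a multiple of $y$ on $E$. The multiple is positive because $v_i>0$. This contradicts $u'_i=0>y(u')$. ∎

To reach such a pair we keep a set $\mathcal R\subseteq I$ of *rows* and a set $\mathcal C\subseteq W_Z\setminus T$ of *columns*. The *degree* of a row or column is its number of non-zero entries in the matrix $(t_i)_{i\in\mathcal R,t\in\mathcal C}$. There are two operations.

- *Zeroing* a row $i$ adds it to $Z$, and deletes that row and all columns $t$ with $t_i>0$.
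- *Freeing* a column $t$ adds it to $T$, and deletes that column and all rows $i$ with $t_i>0$.

A state $(Z,T,\mathcal R,\mathcal C)$ is *valid* if it has a gap, all live coordinates are rows, and all live vectors of $W_Z\setminus T$ are columns.

Operating on a live row or column preserves a gap. It also creates no new live elements. Indeed, a gap $(u,y)$ after zeroing $i$ gives an earlier gap by extending $y$ and adding a large multiple of coordinate $i$. A gap after freeing $t$ gives the earlier gap $(u+\theta t,y)$ for large $\theta$. So such operations preserve validity.

A *random move* chooses $k\in\{0,\dots,m+|W|\}$ and one of four actions, both uniformly:

1. zero a uniformly random row, $k$ times in succession;
2. free a uniformly random column, $k$ times in succession;
3. delete from $\mathcal R$ all rows of degree above $k$;
4. delete from $\mathcal C$ all columns of degree above $k$.

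An action ends early if there is nothing left to choose.

Given upper bounds $D_c,D_r\ge1$ on the column and row degrees, define
$$E_c=\sum_{\text{live }t\in\mathcal C}(\deg t-D_c/2)_+,\qquad E_r=\sum_{\text{live }i\in\mathcal R}(\deg i-D_r/2)_+,\qquad \Phi=E_cE_r .$$
Neither factor increases under an operation. Put $\gamma=\delta/100$.

**Lemma 2.** *Start from a valid state with $\Phi=\Phi_0>0$. With probability at least $(mN)^{-O(1)}$, three random moves lead to a valid state with $\Phi\le(1-\gamma)\Phi_0$.*

*Proof.* Call a valid state *ripe* if $\Phi\le(1-\gamma)\Phi_0$, or if one operation on a live row or column multiplies $\Phi$ by at most $1-\gamma$. Let $\mathcal B$ be the current set of dead rows.

*One step.* Consider an unripe state with $|\mathcal B|\le2D_c/\delta$. For a live column put $e_t=(\deg t-D_c/2)_+$. For a row $i$ let $\omega_i$ be the sum of $e_t$ over the live columns with $t_i>0$. Then $\sum_i\omega_i\ge E_cD_c/2$.

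Suppose that the dead rows carry at least $E_cD_c/4$ of this sum. By Cauchy–Schwarz,
$$\sum_te_t\sum_{i:t_i>0}\omega_i=\sum_i\omega_i^2\ge\delta E_c^2D_c/32 .$$
So some live column $t$ has $\sum_{i:t_i>0}\omega_i\ge\delta E_cD_c/32$. Freeing $t$ lowers each $e_{t'}$ by at least $e_{t'}/D_c$ times the number of rows on which both $t$ and $t'$ are positive. Thus $E_c$ drops by a fraction $\delta/32$, and the state is ripe, a contradiction.

The live rows therefore carry at least $E_cD_c/4$. Put $r=D_c/|\mathcal R|$ and zero a random row. It is dead with probability at most $2r/\delta$. Zeroing a live row $i$ lowers $E_c$ by at least $\omega_i$. So the expected decrease of $\ln\Phi$, counted as zero for a dead row, is at least $r/4$.

*First phase.* Zero random rows until a dead row is chosen, the state is ripe, or $|\mathcal B|>2D_c/\delta$. The total decrease of $\ln\Phi$ is at most $-2\ln(1-\gamma)\le3\gamma$. Hence $\mathbb E\sum r\le12\gamma$, and a dead row is chosen with probability at most $24\gamma/\delta<1/4$.

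*Second phase.* Suppose that the first phase ends in an unripe state whose set $\mathcal B_0$ of dead rows has size above $2D_c/\delta$. Free random columns until a dead column is chosen, the state is ripe, or more than half of $\mathcal B_0$ has been deleted.

Before each step there are more than $D_c/\delta$ dead rows. By Theorem 1 there are at most $D_r/\delta$ dead columns. The estimates above therefore apply with rows and columns exchanged. With $r'=D_r/|\mathcal C|$ we get $\mathbb E\sum r'\le12\gamma$, and a dead column is chosen with probability below $1/4$. A step deletes any given row with probability at most $r'$, so more than half of $\mathcal B_0$ is lost with probability at most $24\gamma<1/4$.

The two phases thus reach a ripe state with probability at least $1/4$. The first two moves guess their types and lengths correctly with probability $(mN)^{-O(1)}$. With probability $(mN)^{-O(1)}$ the third performs the one further operation that is needed, or does nothing if none is. ∎

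The resulting method is as follows.

---

**Given** the observations and $N$.

**Step 1.** Set $W=\emptyset$.

**Step 2.** Set $Z=T=\emptyset$, $\mathcal R=\{1,\dots,m\}$ and $\mathcal C=W$.

**Step 3.** Toss a fair coin. On heads, make a random move and repeat this step.

**Step 4.** Run (T1) and (T2), and add the returned points to $W$.

**Step 5.** Repeat Steps 2 to 4 until $|W|=N$.

---

**Theorem 2.** *There is an absolute constant $C$ such that, under (A1), the method returns all $N$ extreme points of $\mathcal S$ in expected time*
$$2^{(\log_2(4NL))^{C}}\cdot\mathrm{poly}(\text{input length}).$$
*If only a bound $\bar N\ge N$ is given, a time limit of the same form in $\bar N$ yields all the extreme points with probability at least $0.99$. Under (A2), the output is the set of sources.*

*Proof.* Suppose that $W$ is incomplete, so that the state in Step 2 is valid. Start with $D_c,D_r$ equal to powers of two, at most $2m$ and $2N$, that bound the degrees.

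If $E_c=0$, all columns of degree above $D_c/2$ are dead. One move deletes them and preserves validity, and we then halve $D_c$. The case $E_r=0$ is symmetric. Otherwise $1/4\le\Phi\le(mN)^2$, and $O(\lambda/\delta)$ successes in Lemma 2 bring $\Phi$ to zero.

After $O(\lambda^2/\delta)$ suitable moves, one of $D_c,D_r$ is below $1$. The matrix is then zero, and Lemma 1 applies. Allowing for the coin tosses, one pass through Steps 2 to 4 finds a new extreme point with probability at least $\exp(-O(\lambda^3/\delta))$. A pass takes expected time polynomial in $N$ and the input length, which proves the first claim.

Steps 2 to 4 do not use $N$, so the second claim follows from Markov's inequality. ∎

By polarity, the same bound holds for listing the facets of the convex hull of $L$ rational points, given the number of facets.

## 5. CONCLUSIONS

Given their number, the extreme points of any rational polytope can be found by LP in expected quasi-polynomial time. The CAMNS criterion can therefore be fulfilled in that time whenever it holds, whether or not the sources are locally dominant or linearly independent.

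Our value of $C$ is in the thousands, and we make no practical claim. We leave open whether the method can be derandomized, and whether completeness can be certified in quasi-polynomial time without a bound on $N$.

## 6. APPENDIX: PROOF OF THEOREM 1

Suppose that $\mathcal A$ and $\mathcal B$ exist. The plan is to choose a point $x\in P\setminus Q$ and to cover its coordinates by known vectors, halving the number of uncovered coordinates in each round. At the same time we maintain a distribution on coordinates that is hardly covered at all. After $\lambda$ rounds this is impossible. The choice of $x$ follows the idea of Ekeland's variational principle [18]. Several steps use sampling with a union bound, in the manner of Occam's razor [19].

Constants in $O(\cdot)$ are absolute. Put
$$\varepsilon=\lambda^{-4},\qquad a=\lambda^{-26},\qquad \eta_1=\lambda^{-62},\qquad \eta=\lambda^{-89}.$$
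Since $C_0$ is large, any $O(mn)$ events of probability at most $2e^{-\lambda}$ have total probability below $\varepsilon/4$.

Lemma 4 below supplies a fixed power $\Gamma$ of $\lambda$, determined by these four parameters alone. We then put
$$\varepsilon_2=\frac{\varepsilon^2}{\Gamma},\quad K=\frac{\lambda^{29}}{\varepsilon_2^2},\quad \tau=\frac{\varepsilon^2K}{\lambda},\quad \ell=\frac{K\lambda}{\varepsilon^2},\quad \Theta=\frac{3\ell}{\varepsilon},\quad K_0=K\lambda^{17}.$$
Choose $C_1$ so that $\delta\le1/(4K_0^2)$.

### 6.1. A nearly deepest gap

Sample coordinates $g_1,\dots,g_{K_0}$ from $\mathcal B$ and vectors $v^1,\dots,v^{K_0}$ from $\mathcal A$, independently and uniformly. By (a), some $g_k(v^l)$ is non-zero with probability at most $1/4$. A given live vector or coordinate is non-zero on $\lambda$ of the samples with probability at most $(K_0\delta)^\lambda\le e^{-\lambda}$. So we can fix samples for which:

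- $g_k(v^l)=0$ for all $k,l$;
- each live vector is non-zero on at most $\lambda$ of the $g_k$;
- each live coordinate is non-zero on at most $\lambda$ of the $v^l$.

Let $\mathcal L$ consist of the live coordinates and the sampled ones. Each member of $\mathcal L$ is non-zero on at most $\lambda$ of the $v^l$.

Write $G(p)=\prod_kg_k(p)^{1/K_0}$ and $G'(y')=\prod_ly'(v^l)^{1/K_0}$. Take finite generating sets of $P$ and $Q^*$. By deadness, a pair of generators with $y'(p)<0$ has $g_k(p)y'(v^l)>0$. So $-y'(p)\le D\,g_k(p)y'(v^l)$ for some finite $D$ and all $k,l$, first for generators and then, by bilinearity, on $P\times Q^*$. Thus $-y'(p)/(G(p)G'(y'))$ has a finite positive supremum over the gaps.

Choose a gap $(u,y)$ within a factor $1-\eta$ of the supremum. Rescale the $g_k$ and $v^l$ so that $g_k(u)=y(v^l)=1$. Then divide $y$ by the resulting supremum and multiply every $v^l$ by it. We obtain $y(u)\le-1+\eta$ and
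$$y'(p)\ge-G(p)G'(y')\qquad(p\in P,\ y'\in Q^*).\tag{2}$$

Let $w$ be the average of the $g_k$, let $c$ be the average of the $v^l$, and put $\zeta_0=y+w$. Since $G\le w$ on $P$,
$$\zeta_0\in P^*,\qquad \zeta_0(u)\le\eta,\qquad \zeta_0(c)=1,\qquad w(u)=1,\qquad w(c)=0.$$
Write $P_1=\{p\in P:w(p)=1\}$.

### 6.2. Choosing the point $x$

**Lemma 3.** *Let $0<\theta,\beta\le1$, and let $\zeta\in P^*$ be at most $\theta$ at some point of $P_1$. Then there are $x\in P_1$ and $\pi\in\zeta+P^*$ with*
$$\pi(x)\le4\theta,\qquad \pi(c)=O\big(\lambda(1+\zeta(c))/(\theta^2\beta)\big),$$
*and with the following property. For all $p,p'\in P_1$, some $q\in P$ satisfies*
$$q\preceq p+\beta c,\qquad q\preceq p'+\beta c,\qquad w(q)\ge1-\pi(p)-\pi(p').$$

*Proof.* Let $\mathcal G_1$ be the set of generators of $P$ with $w>0$, scaled to lie in $P_1$. A *shadow* of $X\in P_1$ is a probability distribution $\nu$ on $\mathcal G_1$ with mean $\preceq X$. The shadows of $X$ form a non-empty compact convex set. Let $H(X)\in[0,\lambda]$ be their maximum entropy. For $s\ge0$ put
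$$F(s)=\inf_{p\in P_1}\{H(p+sc)+(\lambda/\theta)\zeta(p)\}\in[0,2\lambda].$$
Let $R=\lceil(3\lambda+\lambda\zeta(c)/\theta)/\theta^2\rceil$ and $\beta'=\beta/R$. Some $s\in\{\beta',2\beta',\dots,\beta\}$ has $F(s)-F(s-\beta')\le2\lambda/R$. Choose $x$ within $\lambda/R$ of the infimum $F(s)$. Then $\zeta(x)\le3\theta$.

Let $\nu_*$ be the maximum-entropy shadow of $x+sc$. For $t\in\mathcal G_1$ let $\nu_t$ be that of $t+(s-\beta')c$, and let $d_t$ be the total variation distance between $\nu_t$ and $\nu_*$.

Take any $\alpha\ge0$ with $\sum\alpha_tt\preceq x+\beta'c$. We claim that $\sum\alpha_td_t\le\theta$. By decomposing the remainder into generators, we may enlarge $\alpha$ so that $\sum\alpha_t=1$. Then $\bar\nu=\sum\alpha_t\nu_t$ is a shadow of $x+sc$. First-order optimality of $\nu_*$ gives $-\sum\bar\nu\ln\nu_*\le H(x+sc)$. Therefore
$$\sum_t\alpha_t\,\mathrm{KL}(\nu_t\|\nu_*)\le H(x+sc)-\sum_t\alpha_tH(t+(s-\beta')c)\le\frac{3\lambda}R+\frac\lambda\theta\beta'\zeta(c)\le\theta^2 .$$
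Pinsker's inequality $2d_t^2\le\mathrm{KL}(\nu_t\|\nu_*)$ and Jensen's inequality prove the claim.

By LP duality, some $\pi'\in P^*$ has $\pi'(t)\ge d_t$ on $\mathcal G_1$ and $\pi'(x+\beta'c)\le\theta$. Put $\pi=\zeta+\pi'$. For every $p\in P_1$, a mixture of the $\nu_t$ is a shadow of $p+\beta c$ within distance $\pi(p)$ of $\nu_*$. If $\nu,\nu'$ are these shadows for $p,p'$, take $q=\sum_t\min(\nu(t),\nu'(t))\,t$. ∎

We apply the lemma twice. The choice $(\zeta,\theta,\beta)=(\zeta_0,\eta,1)$ gives a functional $\pi_1$. Put $\beta_2=\eta/(1+\pi_1(c))$. The choice $(\pi_1,4\eta,\beta_2)$ then gives $\pi_2$ and a point $x\in P_1$, which is fixed from now on. We have
$$\zeta_0\le\pi_1\le\pi_2\ \text{ on }P,\qquad \pi_2(x)\le16\eta,\qquad \pi_2(c)\le\lambda^{O(1)}.$$
In particular $y(x)\le-1+16\eta$, so $x\notin Q$. For each coordinate with $x_i>0$ put $\phi_i(p)=p_i/x_i$.

### 6.3. A common inequality for most coordinates

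**Lemma 4.** *There are $x^\circ\in P$ and $\pi\in\zeta_0+P^*$ with*
$$w(x^\circ)=O(\varepsilon^2),\qquad \pi(x)\le a,\qquad (\pi+w)(x+c+x^\circ)\le\Gamma,$$
*where $\Gamma$ is a fixed power of $\lambda$ independent of $K_0$. Moreover, whenever $x_i>x^\circ_i$, the functional*
$$z^{(i)}=\phi_i+\pi-(1-a)w$$
*is a non-negative combination of coordinates in $\mathcal L$.*

*Proof.* Call a coordinate $i$ with $x_i>0$ *weak* if some $p^i\in P_1$ has $\pi_2(p^i)\le\eta_1$ and $\phi_i(p^i)\le1-a$. Put $\varepsilon_1=\eta/(1+\pi_2(c))$ and $\kappa_1=w+\varepsilon_1\pi_2$.

Let $\alpha\ge0$ be weights on the weak coordinates with $\sum\alpha_i\phi_i\le\kappa_1$ on $P$. We first show that their total $\vartheta$ is $O(\varepsilon^2)$. Assume $\vartheta>0$, and write $d_i=w-\phi_i$, so that $d_i(x)=0$.

*An average bound.* For $p\in P_1$, take the vector $q$ that the first application of Lemma 3 gives for $p$ and $x$. Put $r=x+c-q$ and $r'=p+c-q$. Both lie in $P$, and $p-x=r'-r$. Hence
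$$\sum_i\alpha_i|d_i(p)|\le\kappa_1(r+r')\le2\pi_1(p)+\varepsilon_1\pi_2(p)+50\eta .$$
By homogeneity, and directly when $w(p)=0$,
$$\sum_i\alpha_i|d_i(p)|\le\pi_3(p)\quad(p\in P),\qquad\text{where }\pi_3=2\pi_1+\varepsilon_1\pi_2+50\eta w.\tag{3}$$
With $\bar x=x+\beta_2c$ we have $\pi_3(\bar x)\le\eta_1$ and $\pi_3(p^i)\le4\eta_1$.

*Combining the witnesses.* The second application of Lemma 3 gives a vector $q^i$ for $p^i$ and $x$. Then $r^i=\bar x-q^i$ satisfies
$$0\preceq r^i\preceq\bar x,\qquad x-p^i\preceq r^i,\qquad w(r^i)\le2\eta_1 .$$
Sample $i_1,\dots,i_R$ independently from $\alpha/\vartheta$, with $R=4\lambda^2/a$. Put $\bar r=\mathbb E\,r^{i_1}$ and
$$\tilde x=\lambda\bar x+2R\bar r+\sum_{j=1}^R(p^{i_j}-x).$$
Then $w(\tilde x)\le\lambda+4R\eta_1$ and $\pi_3(\tilde x)\le7R\eta_1$. Apply (1) with $\theta=1$ to each coordinate and each generator. With probability above $3/4$,
$$\sum_jr^{i_j}\preceq2R\bar r+\lambda\bar x,\qquad \frac1R\sum_j(d_{i_j}(t))_+\le\frac{2\pi_3(t)}\vartheta+\frac{\lambda w(t)}R\quad\text{for all generators }t.$$
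The first inequality gives $\tilde x\in P$. Decomposing $\tilde x$ into generators, the second then gives
$$\frac1R\sum_jd_{i_j}(\tilde x)\le\frac{14R\eta_1}\vartheta+\frac a2 .$$

On the other hand, expand $d_{i_j}(\tilde x)$ by the definition of $\tilde x$. The term $d_{i_j}(p^{i_j})$ is at least $a$. By independence and (3), the other terms have total expected absolute value at most $7R\eta_1/\vartheta$. So with probability at least $3/4$ the same average is at least $a-28R\eta_1/\vartheta$. Comparing the two bounds gives $\vartheta\le84R\eta_1/a=336\varepsilon^2$.

*Construction.* By LP duality, some $x^\circ\in P$ has $\kappa_1(x^\circ)\le336\varepsilon^2$ and $x^\circ_i\ge x_i$ for all weak $i$. Put $\pi=\pi_2/\eta_1+\zeta_0$. The three numerical bounds follow, since $\pi_2(x^\circ)\le1/\varepsilon_1$.

Let $x_i>x_i^\circ$. Then $i$ is not weak, so $z=\phi_i+\pi_2/\eta_1-(1-a)w$ lies in $P^*$. Also $z(x)\le2a\le|y(x)|$. By Farkas' lemma it remains to show that $z^{(i)}=z+\zeta_0$ is non-negative at every $\xi\in V$ whose coordinates in $\mathcal L$ are non-negative.

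If $y(\xi)\le0$, then $\xi\in P$ and we are done. Indeed, otherwise the segment from $x$ to $\xi$ would leave $P$ at a point with $y<0$ where a dead coordinate vanishes.

If $y(\xi)>0$, the first case gives $\xi+(y(\xi)/|y(x)|)\,x\in P$. Hence $z(\xi)\ge-y(\xi)$. Also $\zeta_0(\xi)\ge y(\xi)$, because $\mathcal L$ contains the $g_k$. ∎

From now on put
$$\hat y=\pi-(1-a)w,\quad \kappa=\pi+w,\quad \beta=a/\Gamma,\quad b=x+\beta c,\quad S_0=\{i:x_i>x_i^\circ+c_i\}.$$
We have $|\hat y|\le\kappa$ on $P$, and $\hat y\ge y\ge0$ on $Q$. Also $\hat y(x)\le-1+2a$. For $i\in S_0$ we have $\phi_i(c)\le1$, and so $z^{(i)}(b)\le3a$.

### 6.4. Covers that are spread out

Let $\mathcal T_0$ be the set of non-negative multiples of live vectors. A finitely supported distribution $\sigma$ on $\mathcal T_0$ is *spread* if
$$\mathbb E_\sigma t\preceq x+c,\qquad \Pr\nolimits_\sigma[t_f>\Theta b_f]\le1/\Theta\quad(f\in\mathcal L).$$

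**Lemma 5.** *Let $\emptyset\ne S\subseteq S_0$, and let $\phi_S$ be the average of the $\phi_i$, $i\in S$. There is a spread distribution, supported where $\phi_S\le1$, with $\mathbb E\,\phi_i(t)\ge1/3$ for all $i\in S$.*

*Proof.* Consider the distributions on the finite set consisting of $0$ and the vectors $t/\phi_S(t)$, for live $t$ with $\phi_S(t)>0$, that satisfy both conditions on the mean. By the minimax theorem, it suffices to find one for each distribution $\nu$ on $\mathcal L$ such that the tail condition holds on average over $f\sim\nu$.

Sample a multiset $F$ of $6\lambda\Theta$ coordinates from $\nu$. By (1) we may assume that each vector $t$ of the finite set satisfies
$$\Pr_{f\sim\nu}[t_f>\Theta b_f]\le2\Pr_{f\in F}[t_f>\Theta b_f]+\frac1{3\Theta}.\tag{4}$$
At most $6\lambda^2\Theta$ of the $v^l$ are non-zero somewhere on $F$. In the average defining $c$, multiply these by $\beta$ and the others by $2$, and call the result $c'$. The product of the multipliers is at least $1$, because $K_0\ge6\lambda^2\Theta\log_2(2/\beta)$. Thus $y'(c')\ge G'(y')$ on $Q^*$. Since $G(x)\le1$, inequality (2) gives $x+c'\in Q$.

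Let $X=x+\theta c'$ with the least $\theta\in(0,1]$ for which $X\in Q$. By minimality, some $y'\in Q^*$ has $y'(X)=0$ and $y'(x)<0$. So in a decomposition $X=\sum\alpha_tt$ over $U$, every vector with $\alpha_t>0$ is live. We have $x\preceq X\preceq x+2c$, $\phi_S(X)\le3$, and $X_f\le b_f$ on $F$.

Give $t/\phi_S(t)$ probability $\alpha_t\phi_S(t)/3$, and put the remaining probability at $0$. The mean is $\preceq X/3$, with equality on the coordinates in $S$. By Markov's inequality, $\Pr[t_f>\Theta b_f]\le1/(3\Theta)$ for $f\in F$. Averaging (4) completes the proof. ∎

### 6.5. Raising the truncation level

The next lemma converts a bound on values truncated at $\tau$ into nearly the same bound on values truncated at the larger level $K$.

**Lemma 6.** *Let $i_1,\dots,i_K\in S_0$, and put*
$$\bar\phi=\frac1K\sum_k\phi_{i_k},\qquad \chi(t)=\frac1K\sum_k\min(\phi_{i_k}(t),\tau).$$
*Let $\mathcal T\subseteq\mathcal T_0$. Suppose that $\chi\le3$ on $\mathcal T$, and that $\mathbb E_\sigma[\mathbf 1_{\mathcal T}\chi]\le\rho$ for every spread $\sigma$. Then there are weights $\alpha_i\ge0$ on the coordinates with $x_i>0$ such that*
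$$1-2a\le\sum_i\alpha_i\le2,\qquad \sum_i\alpha_i\phi_i\le(1+\varepsilon)\bar\phi+2\varepsilon_2\kappa\ \text{ on }P,\tag{5}$$
*and such that, for every spread $\sigma$,*
$$\sum_i\alpha_i\,\mathbb E_\sigma[\mathbf 1_{\mathcal T}\min(\phi_i,K)]\le\rho+O(\varepsilon).\tag{6}$$

*Proof.* The weights satisfying (5) form a compact convex set, and the spread distributions form a convex set. By the minimax theorem it suffices to treat one $\sigma$.

By Lemma 4, write $z_k(p):=\phi_{i_k}(p)+\hat y(p)=\sum_{f\in\mathcal L}z_{kf}p_f$ with $z_{kf}\ge0$. For $t\in\mathcal T$ let $D(t)=\{k:\phi_{i_k}(t)>\tau\}$, so that $|D(t)|\le3K/\tau$. Say that $t$ *hits* $(k,f)$ if $t\in\mathcal T$, $k\in D(t)$ and $t_f>\Theta b_f$. Under $\sigma$ this has some probability $q_{kf}\le1/\Theta$.

Draw $t^1,\dots,t^\ell$ independently from $\sigma$. Put $\omega_{kf}=0$ if one of them hits $(k,f)$, and $\omega_{kf}=(1-q_{kf})^{-\ell}$ otherwise. Then $\mathbb E\,\omega_{kf}=1$ and $0\le\omega_{kf}\le1+\varepsilon$. For a non-negative multiple $p$ of a generator, define
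$$Y_k(p)=\frac{\sum_f\omega_{kf}z_{kf}p_f}{z_k(p)},\qquad Y(p)=\frac1K\sum_kY_k(p),$$
with $Y_k(p)=1$ if $z_k(p)=0$.

We have $\mathbb EY(p)=1$, and changing one sample changes $Y(p)$ by at most $12/\tau$. Since $\varepsilon_2^2\tau^2/\ell=\lambda^2$, McDiarmid's inequality and (1) show that, with probability above $1-\varepsilon/4$,
$$|Y(p)-1|\le\varepsilon_2\quad\text{for every generator }p,\tag{7}$$
$$\mathbb E_\sigma[\mathbf 1_{\mathcal T}\min(\phi_i,K)]\le\frac{1+\varepsilon}\ell\sum_{j:\,t^j\in\mathcal T}\phi_i(t^j)+2\varepsilon\quad\text{for every }i\text{ with }x_i>0.\tag{8}$$
By Markov's inequality, with probability at least $\varepsilon/2$,
$$\frac1\ell\sum_{j:\,t^j\in\mathcal T}\big(\chi(t^j)+2\varepsilon_2\kappa(t^j)\big)\le(1+\varepsilon)\big(\mathbb E_\sigma[\mathbf 1_{\mathcal T}\chi]+2\varepsilon^2\big).\tag{9}$$
Fix samples satisfying (7)–(9), and define the linear functional
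$$h(p)=\frac1K\sum_{k,f}\omega_{kf}z_{kf}p_f-\hat y(p)+\varepsilon_2\kappa(p).$$
On a generator,
$$h(p)=\frac1K\sum_kY_k(p)\phi_{i_k}(p)+(Y(p)-1)\hat y(p)+\varepsilon_2\kappa(p).$$
By (7), $0\le h\le(1+\varepsilon)\bar\phi+2\varepsilon_2\kappa$ on $P$. So $h(p)=\sum_ih_ip_i$ with all $h_i\ge0$. Put $\alpha_i=h_ix_i$. Since $h(x)\ge-\hat y(x)\ge1-2a$, these weights satisfy (5).

Finally, take a sample $t=t^j\in\mathcal T$ and an index $k\in D(t)$. Every $f$ with $t_f>\Theta b_f$ has $\omega_{kf}=0$. As $\hat y(t)\ge0$,
$$Y_k(t)\phi_{i_k}(t)\le Y_k(t)z_k(t)\le2\Theta z_k(b)\le6\Theta a .$$
These indices contribute at most $18\Theta a/\tau=54\varepsilon$ to $h(t)$. Hence
$$h(t)\le(1+\varepsilon)\chi(t)+54\varepsilon+2\varepsilon_2\kappa(t).$$
Sum (8) with the weights $\alpha_i$, and use $\sum\alpha_i\phi_i\le h$ and (9). This gives (6). ∎

### 6.6. The contradiction

For a distribution $\mu$ on $S_0$, put $\psi_\mu(t)=\mathbb E_{i\sim\mu}\min(\phi_i(t),K)$. For $j=0,\dots,\lambda$ we construct a distribution $\mu_j$ on $S_0$, sets $S_j\subseteq S_0$ and $\mathcal T_j\subseteq\mathcal T_0$, and a vector $X^j\in P$. They will satisfy the following conditions, with $\rho_j=O((j+1)\varepsilon)$.

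1. For every spread $\sigma$, $\ \mathbb E_\sigma[\mathbf 1_{\mathcal T_j}\psi_{\mu_j}]\le\rho_j$ and $\Pr_\sigma[t\notin\mathcal T_j]\le\sum_{k<j}\rho_k$.
2. $|S_j|\le m2^{-j}$, and $\phi_i(X^j)\ge1/2$ for all $i\in S_0\setminus S_j$.
3. $X^j\succeq(x^\circ+c)/\varepsilon$ and $\kappa(X^j)\le\Gamma/\varepsilon+3j\Gamma$.
4. $\mathbb E_{i\sim\mu_j}\phi_i(X^j)=O((j+1)\lambda^2\varepsilon)$.

This suffices. Since $2^\lambda>m$, the set $S_\lambda$ is empty. By condition 2 the expectation in condition 4 is then at least $1/2$, whereas condition 4 makes it $O(1/\lambda)$.

*Start.* Put $X^0=(x^\circ+c)/\varepsilon$. Give each index $k\le K_0$ the weight $g_k(x)/K_0$; these weights sum to $1$. By (2), $G(x)\ge1-16\eta$, so
$$\frac1{K_0}\sum_k\big(g_k(x)-1-\ln g_k(x)\big)\le32\eta .$$
Each summand is non-negative, and it is at least $g_k(x)/4$ when $g_k(x)>3$. So the indices with $g_k(x)>3$ have total weight at most $128\eta$. The indices whose coordinate lies outside $S_0$ have total weight at most $w(x^\circ+c)=O(\varepsilon^2)$.

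Discard both kinds and normalize, to obtain $\mu_0$. Then $\mathbb E_{\mu_0}\phi_i\le2w$ on $P$, which gives condition 4. A live vector is non-zero on at most $\lambda$ of the $g_k$, so $\psi_{\mu_0}\le6K\lambda/K_0\le\varepsilon$ on $\mathcal T_0$. This gives condition 1.

*One round.* Put $\mathcal T_{j+1}=\{t\in\mathcal T_j:\psi_{\mu_j}(t)\le1\}$. Under any spread distribution this removes probability at most $\rho_j$.

Sample $i_1,\dots,i_K$ independently from $\mu_j$, and define $\bar\phi$ and $\chi$ as in Lemma 6. There are only $O(mn)$ distinct sets $\{i:\phi_i(t)>s\}$ with $t\in\mathcal T_0$ and $s>0$. Apply (1) to each of them with $\theta=\varepsilon$, and integrate over $0<s<\tau$. With probability above $1-\varepsilon/4$,
$$\chi\le(1+\varepsilon)\psi_{\mu_j}+\varepsilon\quad\text{on }\mathcal T_0.\tag{10}$$

Let $\sigma$ be given by Lemma 5 for $S_j$, or let it be concentrated at $0$ if $S_j$ is empty. Call $t$ *kept* if $t\in\mathcal T_{j+1}$ and $\phi_{i_k}(t)\le K$ for all $k$. Put
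$$x'=3\,\mathbb E_\sigma[t\,\mathbf 1_{\text{kept}}],\qquad q=\Pr\nolimits_\sigma[t\text{ is not kept}],\qquad X^{j+1}=X^j+x'.$$
Condition 3 holds because $x'\preceq3(x+c)$. For fixed $t$, some $\phi_{i_k}(t)$ exceeds $K$ with probability at most $\psi_{\mu_j}(t)$. Taking expectations over $i_1,\dots,i_K$,
$$\mathbb E\,q\le\sum_{k\le j}\rho_k+\rho_j=O(\lambda^2\varepsilon),\qquad \mathbb E\,\bar\phi(x')\le3\rho_j .$$
So we can fix a sample that satisfies (10) and
$$\bar\phi(X^{j+1})+12q\le\mathbb E_{\mu_j}\phi_i(X^j)+O(\lambda^2\varepsilon)<1/2 .\tag{11}$$

Let $S_{j+1}=\{i\in S_j:\phi_i(x')<1/2\}$. By Lemma 5, the average of $(1-\phi_i(x'))_+$ over a non-empty $S_j$ is at most $3q<1/4$. Hence $|S_{j+1}|\le|S_j|/2$, and condition 2 holds.

By (10), Lemma 6 applies to $\mathcal T_{j+1}$ with $\rho=\rho_j+O(\varepsilon)$. Let $\alpha$ be the weights that it gives. Since $\kappa(X^{j+1})\le2\Gamma/\varepsilon$, inequalities (5) and (11) give
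$$\sum_i\alpha_i\phi_i(X^{j+1})\le\mathbb E_{\mu_j}\phi_i(X^j)+O(\lambda^2\varepsilon)<1 .$$
Every $i\notin S_0$ with $x_i>0$ has $\phi_i(X^{j+1})\ge1/\varepsilon$. So these coordinates have total weight at most $\varepsilon$.

Restrict $\alpha$ to $S_0$ and normalize, to obtain $\mu_{j+1}$. Normalizing multiplies the weights by at most $1+O(\varepsilon)$. Thus the expectation in condition 4 grows by $O(\lambda^2\varepsilon)$, and (6) gives condition 1 with $\rho_{j+1}=\rho_j+O(\varepsilon)$. This completes the construction and proves Theorem 1. ∎
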